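# A Sharp Iteration Threshold for Estimating the Krylov Space of a Functional Conditional Quantile under Power-Law Decay

Claude

*Autonomous unpublished manuscript*

**Abstract:** A recent method of dimension reduction for functional conditional quantiles generates directions by applying the covariance operator $m$ times to a least squares slope. We ask how fast $m$ can grow if the span of these directions, a Krylov space, is to remain estimable. Suppose that the eigenvalue gaps have exact order $k^{-\alpha-1}$, with $\alpha>1$, and that the slope coefficients have exact order $k^{-s}$, with $s\ge 1/2+\alpha/4$. Put $\nu=(\alpha+2)(\alpha+2s)/\alpha$. Under fourth-moment conditions, the sample span is consistent in operator norm when $m=o(n^{1/\nu})$, provided that the fitted quantiles converge at the rate of the functional linear model. No estimator improves on this range: in the Gaussian linear location model, the minimax squared error has exact order $\min(1,m^\nu/n)$ for all $m$ and $n$. Functional partial least squares attains that rate.

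*Key words and phrases:* conditional quantiles, functional data analysis, Krylov space, minimax rate, partial least squares.

## 1. Introduction

Regression on curves usually begins by replacing each curve with a few scores. For conditional quantiles, the directions that suffice form the central quantile subspace (Luo, Li and Yin, 2014; Christou, 2020). Christou, Solea, Wang and Song (2024), henceforth CSWS, defined its functional version, the $\tau$-FCQS. To look for it, they regress the conditional quantile linearly on the curve and then apply the covariance operator to the slope $m$ times. Their rates do not track $m$. In practice they take $m$ almost as large as the number of basis functions, and they report little sensitivity to this choice. We ask how many of these iterations a sample of size $n$ can support.

The iterates span a Krylov space. Such spaces underlie partial least squares, or PLS (Helland, 1988), and the dimension reduction method of Cook, Li and Chiaromonte (2007). Delaigle and Hall (2012) compared sample and population functional PLS under a condition on a Hankel matrix. With power-law eigenvalues, that condition forces $m=O(\log n/\log\log n)$; see Remark 1. Blanchard and Krämer (2016) and Babii, Carrasco and Tsafack (2024) obtained rates for early-stopped regression estimates, which concern one fitted function and not the space.

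The sensitivity of the space itself is measured by the condition number of Carpraux, Godunov and Kuznetsov (1996). It enters the PLS bounds of Finocchio and Krivobokova (2023) as a parameter. Castelli (2026) bounds the error of the PLS projection through the conditioning of a Gram matrix of Krylov vectors. We know of no published result that determines the rate for the space when $m$ grows.

We determine it under power-law decay. Although the iterates become collinear faster than exponentially, their span has a polynomial condition number, whose exact order we find. The statistical difficulty is governed by the principal components of index about $m^{1+2/\alpha}$. The corresponding eigenvalue scale, $m^{-\alpha-2}$, is known from the convergence theory of conjugate gradients (Nemirovskiy and Polyak, 1984; Velikanov and Yarotsky, 2024). Our main step is to show that perturbations below this scale move the whole space only slightly.

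Section 2 describes the iteration and what it targets. Section 3 gives the upper and lower bounds. All proofs are in the Supplementary Material that follows.

## 2. Basics on the Covariance Iteration

### 2.1 Population Level

Let $X$ be a centered random element of a separable Hilbert space $\mathscr H$, with $E\|X\|^2<\infty$. Its covariance operator is $\Sigma=\sum_k\gamma_k\psi_k\otimes\psi_k$, where $\gamma_1\ge\gamma_2\ge\dots>0$ and $\{\psi_k\}$ is an orthonormal basis. For $v\in\mathscr H$, write $v_k=\langle v,\psi_k\rangle$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm HS}$ the Hilbert–Schmidt norm.

Let $W$ be a square-integrable variable with least squares slope $\theta\in\mathscr H$, so that
$$W=EW+\langle\theta,X\rangle+\varepsilon,\qquad E\varepsilon=0,\quad E(\varepsilon X)=0 .$$
For $W=Q_\tau(Y|X)$, this slope is the starting direction $\beta_\tau^*$ of CSWS. The choice $W=Y$ gives ordinary functional PLS. Since $E(\langle v,X\rangle X)=\Sigma v$, the $j$th iterate of CSWS is $\Sigma^j\theta$. Put
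$$b=\Sigma\theta,\qquad \mathcal K_m=\operatorname{span}\{b,\Sigma b,\dots,\Sigma^{m-1}b\},$$
and let $P_m$ be the orthogonal projection onto $\mathcal K_m$.

Theorem 3 of CSWS places the first iterate in the image of the $\tau$-FCQS under $\Sigma$. It can be applied again only if that iterate is back in the $\tau$-FCQS, which need not happen. Indeed, suppose that the $\gamma_k$ are distinct and that no $\theta_k$ vanishes. Then the iterates are linearly independent, so no finite-dimensional space contains them all.

In this case their span is dense. If $\sum_k\gamma_k^j\theta_kv_k=0$ for all $j\ge1$, then dividing by $\gamma_1^j$ and letting $j\to\infty$ gives $v_1=0$, and the other coordinates follow by induction. Thus $\mathcal K_m$ is a sieve that approximates every direction of the $\tau$-FCQS as $m\to\infty$. This is the reason to let $m$ grow.

CSWS finish by keeping the $d$ leading eigenfunctions of
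$$M_\tau=\sum_{j=0}^m\Sigma^j\zeta\otimes\Sigma^j\zeta,\qquad \zeta=\Sigma^{-1/2}\theta .$$
That step can erase the response.

**Proposition 1.** *Suppose that $\zeta\in\mathscr H$, that $\zeta_1,\dots,\zeta_d$ are nonzero, and that $\gamma_1>\dots>\gamma_d>\bar\gamma:=\max(\gamma_{d+1},1)$. As $m\to\infty$, the projection onto the $d$ leading eigenfunctions of $M_\tau$ converges to the projection onto $\operatorname{span}\{\psi_1,\dots,\psi_d\}$, with error $O\{m^{1/2}(\bar\gamma/\gamma_d)^m\}$.*

Under these conditions the output becomes insensitive to $m$ because it approaches principal component analysis. Simulations whose true directions are leading eigenfunctions, as in CSWS, cannot reveal this. We therefore study the whole span.

### 2.2 Sample Level

Let $(X_i,W_i)$, $i=1,\dots,n$, be independent copies of $(X,W)$, with fully observed curves. Let $\widehat W_i$ be any fitted values for the $W_i$; they may depend on all the data. Define
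$$\widehat\Sigma=\frac1n\sum_i(X_i-\bar X)\otimes(X_i-\bar X),\qquad \widehat b=\frac1n\sum_i\widehat W_i(X_i-\bar X),\qquad R_n^2=\frac1n\sum_i(\widehat W_i-W_i)^2 .$$
Let $\widehat P_m$ be the projection onto
$$\widehat{\mathcal K}_m=\operatorname{span}\{\widehat b,\widehat\Sigma\widehat b,\dots,\widehat\Sigma^{m-1}\widehat b\}.\tag{2.1}$$
Every least squares slope $\widehat\beta_\tau$ for the fitted quantiles satisfies $\widehat\Sigma\widehat\beta_\tau=\widehat b$. Hence, for centered curves, (2.1) is the span of the sample iterates $\widehat\beta_{\tau,1},\dots,\widehat\beta_{\tau,m}$ of CSWS. We omit $\widehat\beta_\tau$ itself, which is not unique in infinite dimensions.

## 3. Asymptotic Theory

Fix constants $0<a_1<a_2$ and $a_3>0$.

**Assumption 1.** For some $\alpha>1$, $a_1k^{-\alpha-1}\le\gamma_k-\gamma_{k+1}\le a_2k^{-\alpha-1}$ for all $k$.

**Assumption 2.** For some $s\ge1/2+\alpha/4$, $a_1k^{-s}\le|\theta_k|\le a_2k^{-s}$ for all $k$.

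**Assumption 3.** $E\langle X,\psi_k\rangle^4\le a_3\gamma_k^2$ for all $k$, and $E\varepsilon^4\le a_3$.

Assumptions 1 and 2 are two-sided versions of the conditions of Hall and Horowitz (2007), who require the stronger restriction $s>1+\alpha/2$. They exclude tied eigenvalues and vanishing coefficients. Assumption 1 implies $\gamma_k\asymp k^{-\alpha}$. Throughout, $c$, $C$ and the constants in $\asymp$ depend only on $\alpha,s,a_1,a_2,a_3$. Set
$$k_m=m^{1+2/\alpha},\qquad \lambda=k_m^{-\alpha}=m^{-\alpha-2},\qquad \nu=\frac{(\alpha+2)(\alpha+2s)}{\alpha},$$
so that $m^\nu=k_m^{\alpha+2s}$.

The first result is deterministic.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Define $\widehat P_m$ through (2.1) from any compact positive semi-definite operator $\widehat\Sigma$ and any $\widehat b\in\mathscr H$. Put $e=\widehat b-\widehat\Sigma\theta$ and*
$$\eta=\lambda^{-1/2}\Big\{\|(\widehat\Sigma-\Sigma)(\Sigma+\lambda)^{-1/2}\|_{\rm HS}+\|(\widehat\Sigma+\lambda)^{-1/2}e\|\Big\}.$$
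*Then $\|\widehat P_m-P_m\|\le Ck_m^{s-1/2}\eta$ for every $m\ge1$.*

**Corollary 1.** *Under Assumptions 1 and 2, for all $m\ge1$ and $\delta>0$,*
$$\sup\big\{\|\widehat P_m-P_m\|:\ \|\widehat\Sigma-\Sigma\|_{\rm HS}+\|\widehat b-b\|\le\delta\big\}\asymp\min\big(1,\;k_m^{\alpha+s-1/2}\delta\big),$$
*where the supremum is over pairs as in Theorem 1.*

Sampling errors are smaller in directions of low variance. Theorem 1 exploits this, and gives a better rate than Corollary 1 would with $\delta=n^{-1/2}$.

**Theorem 2.** *Under Assumptions 1–3, for all $m,n\ge1$, the estimator of Section 2.2 satisfies*
$$\|\widehat P_m-P_m\|^2\le Z_{m,n}+Ck_m^{\alpha+2s-1}R_n^2,$$
*where $Z_{m,n}\ge0$ and $EZ_{m,n}\le Cm^\nu/n$.*

For the lower bound, consider the location model
$$Y=\langle\theta,X\rangle+\varepsilon,\qquad X\sim N(0,\Sigma),\quad \varepsilon\sim N(0,1)\text{ independent of }X.\tag{3.1}$$
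Here $Q_\tau(Y|X)=\langle\theta,X\rangle+\Phi^{-1}(\tau)$. The choices $W=Q_\tau(Y|X)$ and $W=Y$ therefore have the same slope and the same $P_m$.

**Theorem 3.** *Let $\Sigma$ satisfy Assumption 1, and let $\Theta$ be the set of slopes satisfying Assumption 2. In model (3.1), for all $m,n\ge1$,*
$$\inf_{\widetilde P}\ \sup_{\theta\in\Theta}E_\theta\|\widetilde P-P_m\|^2\asymp\min(1,\;m^\nu/n).$$
*The infimum is over all estimators based on $(X_i,Y_i)_{i\le n}$, including those that know $\Sigma$. The rate is attained by $\widehat P_m$ with $\widehat W_i=Y_i$.*

**Corollary 2.** *Let $m=m_n$.*

*(a) Suppose that Assumptions 1–3 hold with $W=Q_\tau(Y|X)$, and that*
$$R_n^2=O_p\big(n^{-(\alpha+2s-1)/(\alpha+2s)}\big).\tag{3.2}$$
*If $m=o(n^{1/\nu})$, then $\|\widehat P_m-P_m\|\to0$ in probability. If also $m\to\infty$, then $\widehat P_m\beta\to\beta$ in probability for every $\beta$ in the $\tau$-FCQS.*

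*(b) If $m\neq o(n^{1/\nu})$, no projection-valued estimator of $P_m$ is consistent in operator norm uniformly over the model of Theorem 3.*

The threshold is reached when $k_m\asymp n^{1/(\alpha+2s)}$, which is the optimal number of principal components in Hall and Horowitz (2007). In this sense, $m$ iterations cost as much as $m^{1+2/\alpha}$ principal components. For $\alpha=s=2$, the threshold is $m\asymp n^{1/12}$.

**Remark 1.** Theorem 5.3 of Delaigle and Hall (2012) requires $n^{1/2}\lambda_{\min}\to\infty$, where $\lambda_{\min}$ is the smallest eigenvalue of $(\sum_k\theta_k^2\gamma_k^{i+j+1})_{i,j\le m}$. Evaluating this quadratic form at the coefficients of $\prod_{j<m}(x-\gamma_j)$ gives
$$\lambda_{\min}\le C\prod_{j<m}\gamma_j^2=\exp\{-2\alpha m\log m+O(m)\}.$$
Their condition thus allows only $m=O(\log n/\log\log n)$.

**Remark 2.** The rate in (3.2) is that of functional linear quantile regression (Kato, 2012). We assume it, and do not prove it for the particular smoother of CSWS. Also, our loss measures the largest principal angle. The lower bound does not say that every direction, or a prediction built from the span, fails beyond the threshold.

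## Supplementary Material

### S1. Preliminary lemmas

We use the following classical facts.

- Let $h$ be a polynomial of degree at most $r$ with $|h|\le1$ on $[-1,1]$. On that interval, $|h'(y)|\le r(1-y^2)^{-1/2}$ (Bernstein) and $|h'(y)|\le r^2$ (Markov). For $|y|\ge1$, $|h(y)|\le(2|y|)^r$ (Chebyshev). See Borwein and Erdélyi (1995, Chapter 5).
- The decreasingly ordered eigenvalues of compact positive semi-definite operators satisfy $\sum_k\{\lambda_k(A)-\lambda_k(B)\}^2\le\|A-B\|_{\rm HS}^2$. This is the Hoffman–Wielandt inequality; see Markus (1964).
- If $P,P'$ are orthogonal projections with $\operatorname{rank}P'\le\operatorname{rank}P<\infty$ and $\|(I-P')P\|<1$, then their ranks agree and $\|P-P'\|=\|(I-P')P\|$.

The first lemma is a mesh inequality of the kind studied by Ehlich and Zeller (1964) and Rakhmanov (2007).

**Lemma S1.** *Let $h$ be a polynomial of degree at most $r\ge1$. If every closed subinterval of $[-1,1]$ of length $1/(14r)$ contains a point where $|h|\le1$, then $|h(0)|\le2$.*

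*Proof.* Assume $h\ne0$. Put $g(y)=h(y)(1-y^2)^r$, $G=\max_{[-1,1]}|g|$ and $A=\max_{[-1/2,1/2]}|h|$. Then $G\ge(3/4)^rA$, and Chebyshev's inequality gives $|h|\le4^rA$ on $[-1,1]$. So $G$ is attained in the interval $\{y:1-y^2\ge3/16\}$.

On that interval, Bernstein's inequality gives $|g'|\le7rG$. The interval contains a point within $1/(14r)$ of the maximizer at which $|g|\le1$. Hence $G\le1+G/2$, and $|h(0)|\le G\le2$. ∎

Write $H=k_m^{s-1/2}$. The restriction $s\ge1/2+\alpha/4$ is equivalent to $H\ge m^s$ for all $m$.

**Lemma S2.** *Under Assumptions 1 and 2, there is an integer constant $D$ with the following property. Let $N=Dm$, and let $q$ be a polynomial of degree at most $m$ with $q(0)=0$ and $\|q(\Sigma)\theta\|\le1$. Then $|q(\gamma_k)|\le CH$ for $k\le N$, and*
$$|q(x)|\le\frac{CHx}{x+\lambda},\qquad |q'(x)|\le\frac{CH}{\sqrt{\lambda(x+\lambda)}},\qquad 0\le x\le\gamma_N .$$

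*Proof.* The first claim follows from $|q(\gamma_k)|\le|\theta_k|^{-1}\le Cm^s$.

Put $y_k=\gamma_k^{1/2}$, $h(y)=q(y^2)$ and $\varrho=y_N/(28m)$. Assumption 1 gives $y_k-y_{k+1}\le C_0y_{k+1}^{1+2/\alpha}$ and $y_N^{2/\alpha}\le C_1/N$, with $C_0,C_1$ independent of $D$. We can therefore fix $D$ so that, for every $m$,
$$3y_N\le y_1,\qquad C_0(3y_N)^{1+2/\alpha}\le\varrho/4 .$$
With $D$ fixed, $\varrho\asymp\lambda^{1/2}$.

We claim that every closed subinterval of $[-3y_N,3y_N]$ of length $\varrho$ contains a point where $|h|\le CH$. Since $h$ is even and $h(0)=0$, it suffices to consider $[y-\varrho,y]$ with $\varrho<y\le3y_N$.

The gaps between consecutive $y_k$ that meet this interval have length at most $C_0y^{1+2/\alpha}\le\varrho/4$. So its right half contains at least $c\varrho y^{-1-2/\alpha}$ of the $y_k$. Each of them is at least $y/2$, and hence has $\theta_k^2\ge cy^{4s/\alpha}$. Because $\sum_k\theta_k^2h(y_k)^2\le1$, one of them satisfies
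$$h(y_k)^2\le C\varrho^{-1}y^{1-(4s-2)/\alpha}\le C\varrho^{-(4s-2)/\alpha}\le CH^2 .$$
The middle inequality uses $4s-2\ge\alpha$ and $y>\varrho$. This proves the claim.

Apply Lemma S1, with $r=2m$, on each interval $[y_0-y_N,y_0+y_N]$ with $|y_0|\le2y_N$. This gives $|h|\le CH$ on $[-2y_N,2y_N]$. Two applications of Bernstein's inequality then give
$$|h'|\le CH\lambda^{-1/2},\qquad |h''|\le CH\lambda^{-1}\qquad\text{on }[-y_N,y_N].$$
The stated bounds follow from $h(0)=h'(0)=0$ and $q'(y^2)=h'(y)/(2y)$. ∎

The next construction removes the leading eigenvalues and then applies a peaked polynomial. It is the usual device in the conjugate gradient bounds cited in Section 1.

**Lemma S3.** *Under Assumptions 1 and 2, there is a constant $D_0\ge1$ such that, for every $m\ge1$, some polynomial $p$ of degree less than $m$ satisfies*
$$p(0)=1,\qquad \tfrac12\le p(\gamma_k)\le1\ \text{ for }k\ge D_0k_m,\qquad \|p(\Sigma)b\|^2\le Ck_m^{1-2\alpha-2s}.$$

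*Proof.* Let $\ell=\lceil1+s/\alpha\rceil$. If $m<2\ell$, take $p=1$. Otherwise put $N_0=\lfloor m/2\rfloor$ and $r=\lfloor N_0/\ell\rfloor\asymp m$, and define
$$p(x)=\Big(\frac{\sin rt}{r\sin t}\Big)^{2\ell}\prod_{k<N_0}\Big(1-\frac{x}{\gamma_k}\Big),\qquad x=\gamma_{N_0}\sin^2t .$$
The first factor is a polynomial in $x$ of degree $\ell(r-1)$, so $\deg p<m$.

The polynomial $p$ vanishes at $\gamma_k$ for $k<N_0$. On $[0,\gamma_{N_0}]$ it satisfies $0\le p(x)\le\min\{1,(C\lambda/x)^\ell\}$. Markov's inequality gives $|p'|\le C/\lambda$ there, which yields the second claim. Finally, since $\alpha\ell\ge\alpha+s$,
$$\|p(\Sigma)b\|^2\le C\sum_kk^{-2\alpha-2s}\min\{1,(k/k_m)^{2\alpha\ell}\}\le Ck_m^{1-2\alpha-2s}.\qquad∎$$

### S2. Proof of Theorem 1

Since $\|\widehat P_m-P_m\|\le1$, we may assume that $H\eta$, and hence $\eta$, is smaller than a suitable constant.

Fix a unit vector $u=q(\Sigma)\theta\in\mathcal K_m$, where $q(x)=xp(x)$ and $\deg p<m$. We construct a vector of $\widehat{\mathcal K}_m$ within $CH\eta$ of $u$. Lemma S2 does not control $p$ between the leading eigenvalues, so we cannot simply use $p(\widehat\Sigma)\widehat b$. We will correct $p$ to follow those eigenvalues as they move.

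Let $N$ be as in Lemma S2, and let $\widehat\gamma_1\ge\widehat\gamma_2\ge\cdots$ be the eigenvalues of $\widehat\Sigma$. Put
$$z(x)=\sqrt{x+\lambda},\qquad z_k=z(\gamma_k),\qquad \widehat z_k=z(\widehat\gamma_k),\qquad \Delta_k=\gamma_k-\widehat\gamma_k .$$
Note that $\lambda\le C\gamma_k$ for $k\le N+1$.

*Step 1: a Lipschitz substitute for $q$.* Let $f=q$ on $[0,\gamma_N]$. On $[\gamma_N,\gamma_1]$, let $f$ interpolate the values $q(\gamma_k)$ linearly, and keep it constant beyond $\gamma_1$. Then $f(\Sigma)\theta=u$ and $|f|\le CH$.

For $k<N$, the slope of $f$ on $[\gamma_{k+1},\gamma_k]$ is at most $CHk^{\alpha+1}\le CH\lambda^{-1/2}/z_k$ in absolute value. Together with Lemma S2, this gives
$$|f(x)-f(x')|\le CH\lambda^{-1/2}|z(x)-z(x')|,\qquad x,x'\ge0.\tag{S.1}$$

Suppose that $|g(x)-g(x')|\le|z(x)-z(x')|$ for all $x,x'\ge0$. Then $|g(x)-g(x')|\le|x-x'|/z(x')$. If $\phi$ is an eigenvector of $\widehat\Sigma$ with eigenvalue $x$, it follows that
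$$|\langle\phi,\{g(\widehat\Sigma)-g(\Sigma)\}\psi_k\rangle|\le\frac{|x-\gamma_k|}{z_k}|\langle\phi,\psi_k\rangle|=|\langle\phi,(\widehat\Sigma-\Sigma)(\Sigma+\lambda)^{-1/2}\psi_k\rangle| .$$
Summing squares over both eigenbases gives $\|g(\widehat\Sigma)-g(\Sigma)\|_{\rm HS}\le\lambda^{1/2}\eta$.

Apply this to a multiple of $f$, and also to $g=z-\lambda^{1/2}$ together with the Hoffman–Wielandt inequality. We obtain
$$\|f(\widehat\Sigma)-f(\Sigma)\|\le CH\eta,\qquad \sum_k(\widehat z_k-z_k)^2\le\lambda\eta^2.\tag{S.2}$$

*Step 2: the eigenvalue shifts are small relative to the gaps.* For distinct $j,k\le N+1$, Assumption 1 gives $|z_j-z_k|\ge c|j-k|\lambda^{1/2}$. By (S.2), the same holds for $|\widehat z_j-z_k|$ with a smaller constant. In particular, $\widehat\gamma_{N+1}<\gamma_N$.

For $x\ge0$ with $x\neq\gamma_k$,
$$\frac{|\Delta_k|}{|\gamma_k-x|}=\frac{|z_k-\widehat z_k|(z_k+\widehat z_k)}{|z_k-z(x)|\{z_k+z(x)\}}\le\frac{3|z_k-\widehat z_k|}{|z_k-z(x)|}.$$
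The Cauchy–Schwarz inequality and (S.2) now give
$$\sum_{k\le N,\;k\ne j}\frac{|\Delta_k|}{|\gamma_k-x|}\le C\eta\tag{S.3}$$
in each of two cases:

- $j\le N$ and $x\in\{\gamma_j,\widehat\gamma_j\}$;
- $j=N+1$ and $0\le x\le\widehat\gamma_{N+1}$.

Taking $x=0$ shows that $\sum_{k\le N}|\Delta_k|/\gamma_k\le C\eta$.

*Step 3: the corrected polynomial.* Partial fractions give
$$\prod_{k\le N}\frac{x-\widehat\gamma_k}{x-\gamma_k}=1+\sum_{k\le N}\frac{\pi_k\Delta_k}{x-\gamma_k},\qquad \pi_k=\prod_{j\le N,\;j\ne k}\Big(1+\frac{\Delta_j}{\gamma_k-\gamma_j}\Big).\tag{S.4}$$
By (S.3), $|\pi_k-1|\le C\eta$. Define
$$\widehat p(x)=p(x)+\sum_{k\le N}\pi_k\Delta_k\,\frac{p(x)-p(\gamma_k)}{x-\gamma_k},$$
which is a polynomial of degree less than $m$. We claim that, on the spectrum of $\widehat\Sigma$,
$$|x\widehat p(x)-f(x)|\le CH\eta,\qquad |\widehat p(x)|\le\frac{CH}{x+\lambda}.\tag{S.5}$$

First let $0\le x\le\widehat\gamma_{N+1}$. By Lemma S2, both $(x+\lambda)|p(x)|$ and $(x+\lambda)|p(\gamma_k)|$, for $k\le N$, are at most $CH$. So (S.3) gives $(x+\lambda)|\widehat p(x)-p(x)|\le CH\eta$. Since $f(x)=xp(x)$ here, (S.5) follows.

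Next let $x=\widehat\gamma_j$ with $j\le N$. If $\Delta_j\ne0$, the left side of (S.4) vanishes at $x$. The terms containing $p(x)$ then cancel, leaving
$$\widehat p(x)=\pi_jp(\gamma_j)+\sum_{k\le N,\;k\ne j}\frac{\pi_k\Delta_kp(\gamma_k)}{\gamma_k-x}.$$
This identity extends to $\Delta_j=0$ by continuity in $\widehat\gamma_j$. We have $|p(\gamma_k)|\le CH/\gamma_k$, $|x-\gamma_j|\le C\eta\gamma_j$, and
$$\frac{x}{\gamma_k|\gamma_k-x|}\le\frac1{\gamma_k}+\frac1{|\gamma_k-x|}.$$
Step 2 therefore gives $|x\widehat p(x)-q(\gamma_j)|\le CH\eta$. By (S.1) and (S.2), $|q(\gamma_j)-f(x)|\le CH\eta$. This proves the first bound in (S.5). The second follows from the first, because $|f|\le CH$ and $x\ge c\lambda$.

*Step 4: conclusion.* The vector $\widehat u=\widehat p(\widehat\Sigma)\widehat b$ belongs to $\widehat{\mathcal K}_m$, and
$$\widehat u-u=\{\widehat\Sigma\widehat p(\widehat\Sigma)-f(\widehat\Sigma)\}\theta+\{f(\widehat\Sigma)-f(\Sigma)\}\theta+\widehat p(\widehat\Sigma)e .$$
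The first two terms have norm at most $CH\eta$, by (S.5), (S.2) and $\|\theta\|\le C$. The third has norm at most $CH\|(\widehat\Sigma+\lambda)^{-1}e\|\le CH\eta$.

Thus $\|(I-\widehat P_m)P_m\|\le CH\eta<1$. Since $\operatorname{rank}\widehat P_m\le m=\operatorname{rank}P_m$, the theorem follows. ∎

### S3. Proof of Corollary 1

We have $\|e\|\le\|\widehat b-b\|+\|\widehat\Sigma-\Sigma\|\|\theta\|\le C\delta$. Hence $\eta\le C\delta/\lambda$, and Theorem 1 gives the upper bound.

For the lower bound, take $\widehat\Sigma=\Sigma$ and $\widehat b=b+\delta\psi_k$. Let $u=p(\Sigma)b$, with $p$ from Lemma S3. Then $\widehat u=u+\delta p(\gamma_k)\psi_k$ lies in $\widehat{\mathcal K}_m$. As $k\to\infty$, $P_m\psi_k\to0$ and $p(\gamma_k)\to1$. Therefore
$$\|\widehat P_m-P_m\|\ge\frac{\|(I-P_m)\widehat u\|}{\|\widehat u\|}\longrightarrow\frac{\delta}{(\|u\|^2+\delta^2)^{1/2}}\ge c\min\big(1,k_m^{\alpha+s-1/2}\delta\big).\qquad∎$$

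### S4. Proof of Theorem 2

Put $\Gamma=\widehat\Sigma-\Sigma$ and $T=(\Sigma+\lambda)^{-1/2}$. Split $e=e_0+e_1$, where
$$e_0=\frac1n\sum_i\varepsilon_i(X_i-\bar X),\qquad e_1=\frac1n\sum_i(\widehat W_i-W_i)(X_i-\bar X).$$
By the Cauchy–Schwarz inequality, $\langle e_1,v\rangle^2\le R_n^2\langle v,\widehat\Sigma v\rangle$ for every $v$. Hence $\|(\widehat\Sigma+\lambda)^{-1/2}e_1\|\le R_n$.

The sample covariance of centered variables $U,V$ has mean squared error at most $C(EU^4\,EV^4)^{1/2}/n$. So Assumption 3 gives
$$E\langle\psi_j,\Gamma\psi_k\rangle^2\le C\gamma_j\gamma_k/n,\qquad E\langle e_0,\psi_k\rangle^2\le C\gamma_k/n .$$
Since $\sum_k\gamma_k\le C$ and $\sum_k\gamma_k/(\gamma_k+\lambda)\le Ck_m$, we get
$$E\|\Gamma T\|_{\rm HS}^2+E\|Te_0\|^2\le Ck_m/n,\qquad E\|T\Gamma T\|_{\rm HS}^2\le Ck_m^2/n.\tag{S.6}$$

If $\|T\Gamma T\|\le1/2$, then $\widehat\Sigma+\lambda\ge(\Sigma+\lambda)/2$, so $\|(\widehat\Sigma+\lambda)^{-1/2}e_0\|^2\le2\|Te_0\|^2$. Otherwise, $\|\widehat P_m-P_m\|^2\le1\le4\|T\Gamma T\|^2_{\rm HS}$. Theorem 1 therefore gives the stated inequality with
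$$Z_{m,n}=Ck_m^{\alpha+2s-1}\big(\|\Gamma T\|_{\rm HS}^2+\|Te_0\|^2\big)+4\|T\Gamma T\|_{\rm HS}^2 .$$
By (S.6) and $\alpha+2s>2$, we have $EZ_{m,n}\le Ck_m^{\alpha+2s}/n$. ∎

### S5. Proofs of Theorem 3 and Corollary 2

The upper bound in Theorem 3 follows from Theorem 2 with $W=Y$ and $R_n=0$, since the loss is at most one. For the lower bound we use Assouad's method (Tsybakov, 2009, Chapter 2).

*The hypotheses.* Let $\bar\theta_k=(a_1+a_2)k^{-s}/2$, and let $\bar P$ be the associated projection. Put $\bar u=p(\Sigma)\Sigma\bar\theta$, with $p$ from Lemma S3. Take $K=\lceil D_1k_m\rceil$, where $D_1\ge D_0$ is fixed below, and $J=\{K+1,\dots,2K\}$. Then $\bar u_k^2\asymp K^{-2\alpha-2s}$ on $J$, with constants independent of $D_1$.

For $\omega\in\{-1,1\}^J$, define
$$A_\omega=\sum_{k\in J}\omega_k\psi_k\otimes\psi_k,\qquad \theta^\omega=(I+tA_\omega)\bar\theta,\qquad v^\omega=tA_\omega\bar u .$$
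Here $0<t\le t_0:=\min\{1/8,(a_2-a_1)/(a_2+a_1)\}$, so $\theta^\omega\in\Theta$. The norm $V=\|v^\omega\|$ does not depend on $\omega$. Let $P^\omega$ be the projection associated with $\theta^\omega$.

Because $A_\omega$ commutes with $\Sigma$, the range of $P^\omega$ is the image of the range of $\bar P$ under $I+tA_\omega$. Consequently,
$$\|P^\omega-\bar P\|\le t,\qquad P^\omega(\bar u+v^\omega)=\bar u+v^\omega.\tag{S.7}$$

*The perturbation is nearly orthogonal to the space.* Let $\mathbb E$ average over uniform $\omega$ and over the data drawn under $\theta^\omega$. Since $\bar P$ has trace $m$,
$$\mathbb E\|\bar Pv^\omega\|^2=t^2\sum_{k\in J}\bar u_k^2\langle\psi_k,\bar P\psi_k\rangle\le C\frac mKV^2\le\frac{C}{D_1}V^2 .$$
Fix $D_1$ so that the last expression is at most $V^2/64$. By (S.7),
$$(\mathbb E\|P^\omega v^\omega\|^2)^{1/2}\le V/4.\tag{S.8}$$

*The signs cannot be recovered.* If $\omega$ and $\omega'$ differ only at $k$, the Kullback–Leibler divergence between the two sample laws is $2nt^2\gamma_k\bar\theta_k^2$. Choose $t=\min\{t_0,c(m^\nu/n)^{1/2}\}$, with $c$ small enough that this divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$.

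For any real $x$, $\{(x-t\bar u_k)^2+(x+t\bar u_k)^2\}/2\ge t^2\bar u_k^2$. Integrating against the minimum of the two densities and summing over $k$ shows that every estimator $\widetilde v$ satisfies
$$\mathbb E\|\widetilde v-v^\omega\|^2\ge V^2/2.\tag{S.9}$$

*Conclusion.* Given an estimator $\widetilde P$, set $\widetilde v=\widetilde P\bar u-\bar u$. By (S.7),
$$\widetilde v-v^\omega=(\widetilde P-P^\omega)\bar u-P^\omega v^\omega .$$
Combining (S.8) and (S.9) gives
$$\|\bar u\|\,(\mathbb E\|\widetilde P-P^\omega\|^2)^{1/2}\ge(2^{-1/2}-1/4)V .$$
By Lemma S3, $V^2\ge ct^2K^{1-2\alpha-2s}\ge ct^2\|\bar u\|^2$, where $c$ changes between occurrences. Hence $\mathbb E\|\widetilde P-P^\omega\|^2\ge ct^2\ge c\min(1,m^\nu/n)$, which proves Theorem 3.

For Corollary 2(a), condition (3.2) makes the second term in Theorem 2 equal to $O_p\{(m^\nu/n)^{(\alpha+2s-1)/(\alpha+2s)}\}$. Both terms thus tend to zero. The last assertion follows from the density of $\bigcup_m\mathcal K_m$, shown in Section 2.1. Part (b) follows from Theorem 3, because uniform consistency with a bounded loss forces the maximal risk to tend to zero. ∎

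### S6. Proof of Proposition 1

Let $A:\mathbb R^{m+1}\to\mathscr H$ have columns $\zeta,\Sigma\zeta,\dots,\Sigma^m\zeta$, so that $M_\tau=AA^*$. Let $\Pi$ be the projection onto $\operatorname{span}\{\psi_1,\dots,\psi_d\}$.

The last $d$ columns of $\Pi A$ form the product of $\operatorname{diag}(\zeta_k\gamma_k^{m-d+1})$ and a fixed invertible Vandermonde matrix. Hence the $d$th singular value of $A$ is at least $c'\gamma_d^m$, where $c'>0$ does not depend on $m$. On the other hand,
$$\|(I-\Pi)A\|\le(m+1)^{1/2}\|\zeta\|\bar\gamma^m .$$
Every unit vector in the span of the $d$ leading eigenfunctions of $M_\tau$ equals $Ax$ for some $x$ with $\|x\|\le(c'\gamma_d^m)^{-1}$. Its distance from the range of $\Pi$ is therefore $O\{m^{1/2}(\bar\gamma/\gamma_d)^m\}$. The two spaces have the same dimension, so the result follows. ∎
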